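# Dual Representation of Convex Functions on $L^0(\mathbb R^d)$ by $d+1$ Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every proper convex function on $L^0(\Omega,\mathcal F,\mathbb P;\mathbb R^d)$ which is lower semi-continuous for convergence in probability has a dual representation by families of $d+1$ $\sigma$-additive vector measures. The conjugates are taken over all random vectors to which every member of the family assigns a finite price. No monotonicity and no higher moments are required, and the measures can be chosen to be subgradients. On a standard atomless probability space, $d-1$ measures do not suffice for $d\ge2$, even for monotone arbitrage-free cones, and for $d=1$ the formula of Kupper and Svindland fails for general non-monotone functions. Whether $d$ measures suffice is left open. For closed subspaces of scalar $L^0$ we show that one measure suffices under any prescribed superlinear moment condition.

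## 1 Introduction

When agents disagree about probabilities, no space $L^p(\mathbb Q)$ with $1\le p<\infty$ is a neutral domain for their preferences. The space $L^0$ is neutral, but in the atomless case it carries no non-zero continuous linear functional. A pricing measure is therefore only partially defined on $L^0$. A duality theory on this space should produce prices which are consistent with the preferences wherever these prices are defined.

This is more than classical duality provides. One can always apply the Fenchel–Moreau theorem in some $L^1(\mathbb Q)$. However, the resulting measure may also price payoffs outside $L^1(\mathbb Q)$, and it may price them wrongly. For example, let $Y\ge0$ be non-integrable. The density $1/(1+Y)$ annihilates all integrable elements of the line $\mathbb RY$, yet it assigns a finite positive price to $Y$. Enlarging the model space to include $Y$ leads to a new measure, for which the same problem arises again.

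Earlier work avoids this difficulty by means of the order structure. Brannath and Schachermayer [3] treat solid subsets of $L^0_+$. Their theorem was extended to cone-valued random vectors in [2] and to non-dominated models in [13]. Closest to the present paper are Kupper and Svindland [12]. They represent monotone lower semi-continuous convex functions on $L^0$ under a continuity condition which allows the conjugate to be computed on $L^\infty$. Under further conditions they obtain $\sigma$-additive subgradients. Related results concern solid subspaces of $L^0$ [14, 17], locally convex subsets [8], and dualities with $L^0$-valued pairings [5, 7].

We consider arbitrary lower semi-continuous convex functions of $d$-dimensional random vectors. A finite family of vector measures determines its own model space, namely the payoffs which all of its members can price. Our main result says that families of $d+1$ measures which are consistent with the function on this whole space always suffice to recover it. For $d=1$ this is a Fenchel–Moreau theorem with two signed measures and first moments only. It yields a bipolar theorem for all closed convex sets containing $0$, and a fundamental theorem of asset pricing without admissibility conditions.

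The use of several measures cannot be avoided in general. For two assets we construct a closed arbitrage-free cone which admits no consistent price system at all. This is in contrast with the finite discrete time markets under transaction costs in [18]. The construction shows that the least number of measures which always suffices in dimension $d$ is either $d$ or $d+1$. We have not been able to decide between these two values, even for $d=1$.

Section 2 contains the statements. In section 3 we study a complete metric space of affine minorants, to which Baire's theorem is applied in section 4. The counterexamples are constructed in section 5, and section 6 deals with subspaces.

## 2 Representation, Subgradients and Counterexamples

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and write $L^p_d:=L^p(\Omega,\mathcal F,\mathbb P;\mathbb R^d)$ and $L^p:=L^p_1$. The space $L^0_d$ carries the topology of convergence in probability, and $L^0_{d,+}$ is the cone of vectors with non-negative coordinates. Relations between random variables hold almost surely (a.s.). A function $\psi:L^0_d\to(-\infty,\infty]$ is *proper* if $\operatorname{dom}\psi:=\{\psi<\infty\}\neq\emptyset$. We abbreviate lower semi-continuous by l.s.c. The function $\delta(\cdot\mid C)$ equals $0$ on $C$ and $\infty$ elsewhere.

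For a finite family $\mathbf Z=(Z_i)$ in $L^0_d$ let
$$L(\mathbf Z):=\{Y\in L^0_d\mid \|Y\|_{\mathbf Z}<\infty\},\qquad \|Y\|_{\mathbf Z}:=\sum_iE[|Z_i\cdot Y|],$$
and
$$\psi^*_{\mathbf Z}(Z_i):=\sup_{Y\in L(\mathbf Z)}\big(E[Z_i\cdot Y]-\psi(Y)\big).$$
These objects depend only on the measures $Z_i\,d\mathbb P$. For strictly positive $w\in L^\infty$, let $\mathcal Z_w$ be the set of families $\mathbf Z=(Z_0,\dots,Z_d)$ such that every $|Z_i|/w$ is bounded.

We use three classical results.

* **Komlós [10].** If $W>0$ and $\sup_nE[W|Y_n|]<\infty$, then there are $\bar Y_n\in\operatorname{conv}\{Y_n,Y_{n+1},\dots\}$ which converge a.s. to an element of $L^0_d$.
* **Brøndsted–Rockafellar [4].** Let $f$ be proper, convex and l.s.c. on a Banach space, let $\epsilon,\eta>0$, and let $f(y_0)\le\inf f+\epsilon$. Then $f$ has a subgradient of norm at most $\eta$ at some $y$ with $\|y-y_0\|\le\epsilon/\eta$.
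* **Ekeland [6].** Let $J$ be bounded and continuous on a complete metric space with metric $\rho$, and let $J(s_0)\ge\sup J-\epsilon$. Then there is $s$ with $\rho(s,s_0)\le\epsilon$ and $J(s')\le J(s)+\rho(s,s')$ for all $s'$.

### 2.1 The Representation Theorem

**Theorem 2.1.** *A proper convex function $\psi:L^0_d\to(-\infty,\infty]$ is l.s.c. if and only if, for every strictly positive $w\in L^\infty$,*
$$\psi(X)=\sup_{\mathbf Z\in\mathcal Z_w,\;X\in L(\mathbf Z)}\ \min_{0\le i\le d}\big(E[Z_i\cdot X]-\psi^*_{\mathbf Z}(Z_i)\big),\qquad X\in L^0_d.\tag{2.1}$$

The proof is given in section 4.

**Remark 2.2.** The minimum in (2.1) is essential. It forces every member of the family to be consistent with $\psi$ on $L(\mathbf Z)$, so that no member can serve merely to shrink this space.

Moreover, almost every mixture of the members treats a given payoff correctly. Suppose that $b_i:=\psi^*_{\mathbf Z}(Z_i)$ is finite for all $i$, and put $(Z_\theta,b_\theta):=\sum_i\theta_i(Z_i,b_i)$. Fix any $Y\in L^0_d$. The $\theta\in\mathbb R^{d+1}$ with $Z_\theta\cdot Y\in L^1$ form a linear subspace, which is proper unless $Y\in L(\mathbf Z)$. Hence
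$$Z_\theta\cdot Y\in L^1\ \Longrightarrow\ E[Z_\theta\cdot Y]-b_\theta\le\psi(Y)$$
holds for almost every $\theta$ in the unit simplex. For $d=1$ there is at most one exceptional $\theta$, which may depend on $Y$. $\diamond$

We deduce a bipolar theorem.

**Corollary 2.3.** *Let $C\subset L^0_d$ be closed and convex with $0\in C$. Let $C^\circ$ be the set of $\mathbf Z\in(L^\infty_d)^{d+1}$ such that $E[Z_i\cdot Y]\le1$ for all $i$ and all $Y\in C\cap L(\mathbf Z)$. Then $X\in C$ if and only if $\min_iE[Z_i\cdot X]\le1$ for all $\mathbf Z\in C^\circ$ with $X\in L(\mathbf Z)$.*

*Proof.* Necessity is clear. If $X\notin C$, then theorem 2.1 for $\psi=\delta(\cdot\mid C)$ gives $\mathbf Z$ with $X\in L(\mathbf Z)$ and numbers $c_i$ such that $0\le\psi^*_{\mathbf Z}(Z_i)<c_i<E[Z_i\cdot X]$. The family $(Z_i/c_i)$ lies in $C^\circ$ and violates the condition. $\square$

The next corollary is a version on $L^0_d$ of the theorem of Kreps [11] and Yan [19].

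**Corollary 2.4.** *For a convex cone $C\subset L^0_d$ containing $-L^0_{d,+}$ the following are equivalent.*

(i) *The closure $\overline C$ satisfies $\overline C\cap L^0_{d,+}=\{0\}$.*

(ii) *For every strictly positive $w\in L^\infty$ there is $\mathbf Z\in\mathcal Z_w$ such that each $Z_i$ has strictly positive coordinates and $E[Z_i\cdot Y]\le0$ for all $Y\in C\cap L(\mathbf Z)$.*

*Proof.* Assume (i), and let $\mathbf Z$ be given by proposition 4.1 below for $\psi=\delta(\cdot\mid\overline C)$, $X=0$ and $c=-1$. As $\overline C$ is a cone, $E[Z_i\cdot Y]\le0$ on $\overline C\cap L(\mathbf Z)$. In particular $Z_i\ge0$.

Let $A$ be the event on which the $k$-th coordinates of all $Z_i$ vanish. By part (b) of the proposition $1_Ae_k\in\overline C$, so $\mathbb P(A)=0$. Thus the vectors $Z_i+\sum_jZ_j$ have strictly positive coordinates. They define the same space $L(\mathbf Z)$, and (ii) follows.

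Conversely, let $Y_n\in C$ converge a.s. to $Y\ge0$. Applying (ii) with $w=1/(1+\sup_n|Y_n|)$ gives $E[Z_0\cdot Y]\le0$ by dominated convergence. Hence $Y=0$. $\square$

### 2.2 $\sigma$-additive Subgradients

The supremum in (2.1) need not be attained at a prescribed point; compare the essential supremum in [12, remark 2.10]. Nevertheless, it can always be restricted to families of subgradients.

**Theorem 2.5.** *Let $\psi:L^0_d\to(-\infty,\infty]$ be proper, convex and l.s.c. Let $X\in L^0_d$, let $c<\psi(X)$ be real, and let $w\in L^\infty$ be strictly positive. Then there are $\mathbf Z\in\mathcal Z_w$ with $X\in L(\mathbf Z)$ and points $Y_0,\dots,Y_d\in L(\mathbf Z)\cap\operatorname{dom}\psi$ such that, for every $i$,*
$$\psi(Y)\ge\psi(Y_i)+E[Z_i\cdot(Y-Y_i)]\quad\text{for all }Y\in L(\mathbf Z),$$
*and the right hand side exceeds $c$ at $Y=X$.*

### 2.3 Counterexamples and the Case of One Measure

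In the next two theorems the probability space is standard and atomless, that is, isomorphic modulo null sets to $[0,1]$ with Lebesgue measure.

**Theorem 2.6.** *Let $d\ge2$. There is a closed convex cone $C\subset L^0_d$ with $-L^0_{d,+}\subset C$ and $C\cap L^0_{d,+}=\{0\}$ which has the following property. For all $Z_1,\dots,Z_{d-1}\in L^0_d$ and every $i$ with $Z_i\neq0$ there is $Y\in C$ such that all $Z_j\cdot Y$ are bounded, $Z_i\cdot Y\ge0$, and $E[Z_i\cdot Y]>0$.*

For the monotone function $\psi=\delta(\cdot\mid C)$, the right hand side of (2.1) therefore vanishes identically if only families of at most $d-1$ members are admitted.

**Remark 2.7.** For monotone functions the failure of a single measure is a multi-dimensional effect. If $d=1$ and $\psi$ is monotone, the densities in theorem 2.5 are non-negative, so their average has the same domain as the pair. For $d\ge2$, non-integrable coordinates of $Y$ can offset each other in $Z\cdot Y$. $\diamond$

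**Theorem 2.8.** *There is a closed linear subspace $K\subset L^0$ with $K\cap L^\infty=\{0\}$ such that for every $\{-1,1\}$-valued random variable $s$ there is $Y\in K$ with $sY>0$.*

In [12] the conjugate is a supremum over all of $L^0$, with the conventions $E[Y]=E[Y^+]-E[Y^-]$ and $\infty-\infty=-\infty$. For $\psi=\delta(\cdot\mid K)$ this conjugate is infinite at every $Z\ne0$. Thus the representation in [12, theorem 2.1] does not extend to all l.s.c. convex functions, even if signed densities are allowed.

It remains open whether (2.1) holds with $d$ members. For subspaces and $d=1$ we can show that one measure suffices under any moment condition beyond the first.

**Theorem 2.9.** *Let the probability space be arbitrary, let $K\subset L^0$ be a closed linear subspace, and let $X\in L^0\setminus K$. Let $\Theta:[0,\infty)\to[0,\infty)$ be convex with $\Theta(0)=0$ and $\Theta(t)/t\to\infty$ as $t\to\infty$. Then there is $Z\in L^1$ with $E[|Z|\Theta(|X|)]<\infty$ and $E[ZX]=1$ such that*
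$$E[ZY]=0\quad\text{for all }Y\in K\text{ with }E[|Z|\Theta(|Y|)]<\infty.$$

## 3 The Space $\mathcal K$ of Affine Minorants

In this section $\psi$, $X$, $c$ and $w$ are as in theorem 2.5. Fix $a\in(c,\psi(X))$ and $X_0\in\operatorname{dom}\psi$. Decreasing $w$, we may assume that $w(|X|+|X_0|)\le1$. For strictly positive $U\in L^\infty$ put $\|Y\|_U:=E[U|Y|]$ and $L^1_U:=\{Y\in L^0_d\mid\|Y\|_U<\infty\}$.

**Lemma 3.1.** *There are $\delta,\lambda>0$ such that*
$$\psi(Y)\ge a-\lambda E[w|Y-X|1_A]$$
*for all $Y\in L^0_d$ and all events $A$ with $\mathbb P(A)\ge1-\delta$.*

*Proof.* The metric $E[(w|Y-Y'|)\wedge1]$ induces the topology of $L^0_d$. Choose $\delta$ such that $\psi\ge a$ within distance $2\delta$ of $X$, and $\psi\ge\psi(X_0)-1$ within distance $2\delta$ of $X_0$. Let $p(Y):=E[w|Y|1_A]$. The distance between $Y$ and $Y'$ is at most $p(Y-Y')+\delta$. So we only have to consider the case $\delta<p(Y-X)<\infty$.

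Put $t:=\delta/(\delta+p(Y-X_0))$. The point $X_0+t(Y-X_0)$ is within distance $2\delta$ of $X_0$, so convexity yields
$$\psi(Y)\ge\psi(X_0)-\frac1t\ge\psi(X_0)-1-\frac{1+p(Y-X)}{\delta}.$$
Since $p(Y-X)>\delta$, this is at least $a-\lambda p(Y-X)$ for a constant $\lambda$ which does not depend on $Y$ or $A$. $\square$

Let $u:=2\lambda w$. We call $U$ *admissible* if $0<U\le u$ and $\mathbb P(U=u)\ge1-\delta$. For admissible $U$ and $Y,Y'\in L^1_U$, lemma 3.1 gives
$$\psi(Y')+\|Y'-Y\|_U\ge a-\tfrac12\|Y-X\|_U+\tfrac12\|Y'-Y\|_U.\tag{3.1}$$
Consequently,
$$\psi_U(Y):=\inf_{Y'\in L^1_U}\big(\psi(Y')+\|Y'-Y\|_U\big)$$
is a finite, convex, 1-Lipschitz function on $L^1_U$ with
$$a-\tfrac12\|Y-X\|_U\le\psi_U(Y)\le\psi(Y).\tag{3.2}$$
Define
$$\mathcal D(U):=\{(Z,b)\in L^\infty_d\times\mathbb R\mid |Z|\le U,\ E[Z\cdot Y]-b\le\psi(Y)\text{ for all }Y\in L^1_U\}.$$
Each element of $\mathcal D(U)$ minorizes $\psi_U$, and $\psi_U$ has a subgradient of norm at most one at every point. Hence
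$$\psi_U(Y)=\max_{(Z,b)\in\mathcal D(U)}\big(E[Z\cdot Y]-b\big),\qquad Y\in L^1_U.\tag{3.3}$$

The convex sets $\mathcal D(U)$ increase with $U$. We put $\mathcal K:=\mathcal D(u)$. By dominated convergence $\mathcal K$ is closed in $L^1_d\times\mathbb R$, and we equip it with the resulting complete metric.

**Lemma 3.2.** *For every strictly positive $W\in L^0$ the weights $U_n:=u\wedge nW$ are admissible from some $n_0$ on, and $\bigcup_{n\ge n_0}\mathcal D(U_n)$ is dense in $\mathcal K$.*

*Proof.* Admissibility holds because $\mathbb P(nW\ge u)\to1$. Fix $Y\in L^1_u$. Then $\psi_{U_n}(Y)$ increases to some $\ell\le\psi_u(Y)$. Choose $Y_n$ with
$$\psi(Y_n)+\|Y_n-Y\|_{U_n}\le\ell+1/n.$$
By (3.1), $(Y_n)$ is bounded in $L^1_{U_{n_0}}$. Let $\bar Y_n\to Y'$ be given by Komlós' theorem. For $n\ge k\ge n_0$ we have $\psi(\bar Y_n)+\|\bar Y_n-Y\|_{U_k}\le\ell+1/n$. Lower semi-continuity and Fatou's lemma give $\psi(Y')+\|Y'-Y\|_{U_k}\le\ell$. Letting $k\to\infty$, we obtain $\psi_u(Y)\le\ell$. Thus
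$$\psi_{U_n}(Y)\uparrow\psi_u(Y),\qquad Y\in L^1_u.\tag{3.4}$$

Suppose that $(Z,b)\in\mathcal K$ is not in the closure of the convex set $\mathcal D:=\bigcup_n\mathcal D(U_n)$. Then there is $(Y,s)\in L^\infty_d\times\mathbb R$ with
$$\sup_{(Z',b')\in\mathcal D}\big(E[Z'\cdot Y]-sb'\big)<E[Z\cdot Y]-sb.$$
As $b'$ may be increased, $s\ge0$. On $\mathcal D$ we have $E[Z'\cdot X_0]-b'\le\psi(X_0)$. So the strict inequality persists if we add a small positive multiple of $(X_0,1)$ to $(Y,s)$. We may thus assume that $s=1$ and $Y\in L^1_u$. This contradicts (3.3) and (3.4). $\square$

Choose a sequence $z^{(k)}=(Z^{(k)},b^{(k)})$ in $\mathcal K$ for which the random subspace
$$H:=\operatorname{span}\{Z^{(k)}\mid k\in\mathbb N\}\subset\mathbb R^d$$
has maximal expected dimension. This is possible because countably many sequences can be merged. By maximality, $Z\in H$ a.s. for every $(Z,b)\in\mathcal K$. Let $\Pi$ denote the pointwise orthogonal projection onto $H$.

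**Lemma 3.3.** *$\psi(Y)=\psi(\Pi Y)$ for all $Y\in L^0_d$.*

*Proof.* Let $R\in L^\infty_d$ satisfy $\Pi R=0$. By (3.3), $\psi_u$ is invariant under adding multiples of $R$. Hence there are $Y_n\in L^1_u$ with
$$\psi(Y_n)+\|Y_n-X_0-nR\|_u\le\psi(X_0)+1.$$
By (3.2),
$$\psi(Y_n)\ge\psi_u(Y_n)=\psi_u(Y_n-nR)\ge a-\tfrac12\|Y_n-nR-X\|_u.$$
Together these inequalities show that $\|Y_n-nR\|_u$ is bounded. So $Y_n/n\to R$ in probability, and for $Y\in\operatorname{dom}\psi$ we obtain
$$\psi(Y+R)\le\liminf_n\psi\big((1-\tfrac1n)Y+\tfrac1nY_n\big)\le\psi(Y).$$
Using $R1_{\{|R|\le n\}}$ and lower semi-continuity, we get $\psi(Y+R)\le\psi(Y)$ for all $Y,R\in L^0_d$ with $\Pi R=0$. Applying this to $Y+R$ and $-R$ gives equality. $\square$

A family $(Z_j)$ of $H$-valued random vectors is *spanning* if it spans $H$ a.s. Equivalently, the random variable
$$\gamma((Z_j)):=\min\Big\{\sum_j|Z_j\cdot y|\ \Big|\ y\in H,\ |y|=1\Big\}$$
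is strictly positive, where $\gamma:=1$ on $\{H=\{0\}\}$. Note that
$$\gamma((Z_j))\,|\Pi Y|\le\sum_j|Z_j\cdot Y|,\qquad|\gamma((Z_j))-\gamma((Z_j'))|\le\sum_j|Z_j-Z_j'|.\tag{3.5}$$

**Lemma 3.4.** *The tuples $((Z_j,b_j))_{j=1}^d$ with $(Z_j)$ spanning are dense in $\mathcal K^d$.*

*Proof.* Let $z_j=(Z_j,b_j)\in\mathcal K$ and $\epsilon\in(0,1)$. Choose $\alpha_k>0$ with $\sum_k\alpha_k(1+|b^{(k)}|)\le1$. For $t=(t_{jk})$ with entries in $[0,1]$ define
$$(Z_j(t),b_j(t)):=z_j+\epsilon\sum_kt_{jk}\alpha_k(z^{(k)}-z_j)\in\mathcal K.$$
This tends to $z_j$ as $\epsilon\to0$, uniformly in $t$.

Let the $t_{jk}$ be independent and uniformly distributed. Fix $\omega$ and a proper subspace $F$ of $H(\omega)$. If all $Z^{(k)}(\omega)-Z_j(\omega)$ lie in $F$, then $Z_j(\omega)\notin F$, and so $Z_j(t)(\omega)\notin F$. Otherwise one of these differences lies outside $F$, and conditioning on the other parameters shows that $Z_j(t)(\omega)\notin F$ for almost every $t$.

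By induction over $j$, the vectors $Z_1(t)(\omega),\dots,Z_d(t)(\omega)$ span $H(\omega)$ for almost every $t$. Fubini's theorem completes the proof. $\square$

## 4 Proof of theorems 2.1 and 2.5

The idea is that any $d$ members of a generic family already control the size of a payoff. By lemma 3.2 the remaining member can then be corrected at small cost. Baire's theorem carries out these corrections for all members at once.

**Proposition 4.1.** *Let $\psi$, $X$, $c$ and $w$ be as in theorem 2.5. There is $\mathbf Z\in\mathcal Z_w$ with $X\in L(\mathbf Z)$ and $L(\mathbf Z)\cap\operatorname{dom}\psi\ne\emptyset$ such that*

(a) *$E[Z_i\cdot X]-\psi^*_{\mathbf Z}(Z_i)>c$ for $i=0,\dots,d$;*

(b) *$\mathbf Z$ is spanning, and $\psi(Y+R)=\psi(Y)$ whenever $Z_i\cdot R=0$ for all $i$.*

*Proof.* *step 1:* Let $\mathcal G$ be the set of $z=((Z_j,b_j))_{j=0}^d\in\mathcal K^{d+1}$ for which $\mathbf Z=(Z_j)$ is spanning. It is dense by lemma 3.4. By (3.5) the sets $\{z\mid\mathbb P(\gamma(\mathbf Z)>0)>1-1/k\}$ are open. So $\mathcal G$ is a $G_\delta$-set, and hence a Baire space.

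For $0\le i\le d$ and $k\in\mathbb N$, let $\mathcal B_{i,k}$ consist of those $z\in\mathcal G$ for which some $Y\in L^0_d$ satisfies
$$\|Y\|_{\mathbf Z}\le k\quad\text{and}\quad E[(Z_i\cdot Y)\wedge k]\ge\psi(Y)+b_i+\frac1k.\tag{4.1}$$
If $z\in\mathcal G$ lies in none of these sets, then $\psi^*_{\mathbf Z}(Z_i)\le b_i$ for all $i$ by monotone convergence.

*step 2:* Each $\mathcal B_{i,k}$ is closed in $\mathcal G$. Let $z^n\in\mathcal B_{i,k}$ converge to $z\in\mathcal G$, and let $Y_n$ satisfy (4.1) for $z^n$. By lemma 3.3 we may assume that $Y_n=\Pi Y_n$. Passing to a subsequence, we may also assume that $Z^n_j\to Z_j$ a.s. for all $j$.

The variables $\gamma(\mathbf Z^n)$ are strictly positive and converge a.s. to $\gamma(\mathbf Z)>0$. Hence $W:=\inf_n\gamma(\mathbf Z^n)>0$, and $E[W|Y_n|]\le k$ by (3.5). By Komlós' theorem there are convex combinations $\bar Y_n=\sum_{l\ge n}\theta_{nl}Y_l$ which converge a.s. to some $Y$. Put $S_{j,n}:=\sum_l\theta_{nl}Z^l_j\cdot Y_l$. Then
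$$|S_{j,n}-Z_j\cdot\bar Y_n|\le\Big(\sup_{l\ge n}|Z^l_j-Z_j|\Big)\sum_l\theta_{nl}|Y_l|.$$
The first factor tends to $0$ a.s., and the second is bounded in probability. Thus $S_{j,n}\to Z_j\cdot Y$ in probability. Since $\sum_jE[|S_{j,n}|]\le k$, Fatou's lemma gives $\|Y\|_{\mathbf Z}\le k$.

By concavity of $x\mapsto x\wedge k$ and convexity of $\psi$,
$$E[S_{i,n}\wedge k]\ge\psi(\bar Y_n)+\sum_l\theta_{nl}b^l_i+\frac1k.$$
We apply Fatou's lemma to $k-(S_{i,n}\wedge k)\ge0$ and use that $\psi$ is l.s.c. This shows that $Y$ satisfies (4.1) for $z$.

*step 3:* Each $\mathcal B_{i,k}$ has empty interior in $\mathcal G$. Let $z\in\mathcal G$. By lemma 3.4, after an arbitrarily small change of the members with index $j\ne i$, we have $W:=\gamma((Z_j)_{j\ne i})>0$. By lemma 3.2, after an arbitrarily small change of the $i$-th member, we have $(Z_i,b_i)\in\mathcal D(u\wedge nW)$ for some $n$. The new tuple belongs to $\mathcal G$.

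If $Y\in L(\mathbf Z)$, then $\Pi Y\in L^1_{u\wedge nW}$ by (3.5). Therefore
$$E[Z_i\cdot Y]-b_i=E[Z_i\cdot\Pi Y]-b_i\le\psi(\Pi Y)=\psi(Y),$$
so the new tuple is not in $\mathcal B_{i,k}$.

*step 4:* By Baire's theorem, $\mathcal G\setminus\bigcup_{i,k}\mathcal B_{i,k}$ is dense in $\mathcal K^{d+1}$. The map $(Z,b)\mapsto E[Z\cdot X]-b$ is continuous on $\mathcal K$ by dominated convergence. By (3.2) and (3.3) its maximum is at least $a>c$. So our dense set contains a tuple with $E[Z_i\cdot X]-b_i>c$ for all $i$. This proves (a), and (b) follows from lemma 3.3. Finally, $|Z_i|\le u$ implies $\mathbf Z\in\mathcal Z_w$ and $X,X_0\in L(\mathbf Z)$. $\square$

*Proof of theorem 2.1.* The inequality $\ge$ in (2.1) holds by definition of $\psi^*_{\mathbf Z}$. If $\psi$ is l.s.c., proposition 4.1 gives equality.

Conversely, assume (2.1) for all $w$, and let $X_n\to X$ with $\psi(X_n)\le k$. We may assume that the convergence is a.s. Put $w:=1/(1+\sup_n|X_n|)$. For $\mathbf Z\in\mathcal Z_w$ all $X_n$ lie in $L(\mathbf Z)$, so $E[Z_i\cdot X_n]-\psi^*_{\mathbf Z}(Z_i)\le k$. By dominated convergence the same holds for $X$. Hence $\psi(X)\le k$. $\square$

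*Proof of theorem 2.5.* Take $\mathbf Z$ from proposition 4.1, and choose $\epsilon>0$ such that (a) holds with $c+2\epsilon$ in place of $c$. Let $B:=\{Y\in L(\mathbf Z)\mid\Pi Y=Y\}$, normed by $\|\cdot\|_{\mathbf Z}$. By (3.5), Cauchy sequences in $B$ converge in probability, and Fatou's lemma shows that $B$ is complete.

The function $f_i(Y):=\psi(Y)-E[Z_i\cdot Y]$ is proper, convex and l.s.c. on $B$. Its infimum is $-\psi^*_{\mathbf Z}(Z_i)>-\infty$. Choose $Y_i^0\in B$ with $f_i(Y_i^0)\le\inf f_i+\epsilon$. Then choose $0<\eta<1/(d+1)$ with $\eta\|X-Y_i^0\|_{\mathbf Z}\le\epsilon$ for all $i$. By the Brøndsted–Rockafellar theorem, $f_i$ has a subgradient $\ell_i$ of norm at most $\eta$ at a point $Y_i$ with $\|Y_i-Y_i^0\|_{\mathbf Z}\le\epsilon/\eta$.

The map $Y\mapsto(Z_j\cdot Y)_j$ embeds $B$ isometrically into $(L^1)^{d+1}$. By the Hahn–Banach theorem, $\ell_i(Y)=\sum_jE[g_{ij}Z_j\cdot Y]$ for random variables with $|g_{ij}|\le\eta$. Put $Z_i':=Z_i+\sum_jg_{ij}Z_j$. Then $\mathbf Z'\in\mathcal Z_w$ and
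$$\sum_i|(Z_i'-Z_i)\cdot Y|\le(d+1)\eta\sum_j|Z_j\cdot Y|,$$
so $L(\mathbf Z')=L(\mathbf Z)$.

The subgradient inequality for $Z_i'$ at $Y_i$ holds on $B$. As $Z_i'$ is $H$-valued, lemma 3.3 extends it to $L(\mathbf Z')$. Finally,
$$\psi(Y_i)+E[Z_i'\cdot(X-Y_i)]=f_i(Y_i)+E[Z_i\cdot X]+\ell_i(\Pi X-Y_i)\ge E[Z_i\cdot X]-\psi^*_{\mathbf Z}(Z_i)-2\epsilon>c.\qquad\square$$

## 5 Proof of theorems 2.6 and 2.8

Independent heavy-tailed variables span copies of $\ell^p$ in $L^0$, see [9]. We add predictable drifts and directions to such variables and let the tail exponents tend to zero. In this section $|\cdot|$ is the maximum norm on $\mathbb R^d$, and $d\ge1$.

We may take $\Omega=([0,1]\times\{-1,1\})^{\mathbb N}$ with the uniform product measure and coordinates $(\zeta_j,\varepsilon_j)$. Call a function *elementary* if it depends only on finitely many of the signs $\varepsilon_j$ and of the binary digits of the $\zeta_j$. Consider the triples $(p,V,N)$ such that

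* $p\in\{2^{-n}\mid n\ge1\}$,
* $V$ is elementary with rational coordinates and $E[|V|^p]\le1/16$,
* $N$ is elementary with values in a fixed countable dense subset of the unit sphere containing $e_1$.

There are countably many of them. Inserting copies of $(1/2,0,e_1)$, we list them as $(p_j,V_j,N_j)_{j\in\mathbb N}$ in such a way that $V_j$ and $N_j$ depend only on coordinates with index less than $j$.

Let $\tau_j:=\zeta_j^{-1/p_j}$, so that $\mathbb P(\tau_j>t)=t^{-p_j}$ for $t\ge1$. For $c\ge0$ we have
$$E[(c\tau_j)\wedge1]\le\int_0^1(c/t)^{p_j}\,dt\le2c^{p_j}.\tag{5.1}$$
We put $\xi_j:=\varepsilon_j\tau_j$ in the *symmetric case* and $\xi_j:=\tau_j$ in the *positive case*. In either case let $K_0$ be the linear span of the vectors
$$G_j:=V_j+\xi_jN_j,$$
and let $K$ be its closure in $L^0_d$.

**Lemma 5.1.** *For all $U\in L^\infty_d$ and $N\in L^0_d$ with $|N|=1$ there is $M\in L^0$ such that $U+MN\in K$. In the positive case one can take $M>0$.*

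*Proof.* Let $q_n:=2^{-n}$ and $R_1:=U$. Given $R_n$ with $E[|R_n|^{q_n}]<\infty$, define $c_n>0$ by
$$c_n^{q_n}=16\big(E[|R_n|^{q_n}]+2^{-n}\big).$$
For an index $j$ with $p_j=q_n$ consider
$$R_{n+1}:=R_n-c_nV_j-c_n\xi_j(N_j-N).$$
Write $q:=q_{n+1}=p_j/2$. Then $E[\tau_j^{3q/2}]=E[\zeta_j^{-3/4}]=4$, whichever such $j$ is used. By Hölder's inequality,
$$E[|R_{n+1}|^q]\le E[|R_n-c_nV_j|^{q_n}]^{1/2}+4^{2/3}c_n^q\,E[|N_j-N|^{3q}]^{1/3}.$$
We have $E[|R_n/c_n|^{q_n}]<1/16$. By density of the elementary functions we can therefore choose $j=j_n$ such that the right hand side is at most $2^{-n}$.

It follows that $R_n\to0$ in probability and $\sum_nc_n^{q_n}<\infty$. By (5.1) the series $M:=\sum_nc_n\xi_{j_n}$ converges absolutely a.s. Finally,
$$\sum_{k=1}^nc_kG_{j_k}=U-R_{n+1}+\Big(\sum_{k=1}^nc_k\xi_{j_k}\Big)N\longrightarrow U+MN.\qquad\square$$

**Lemma 5.2.** *For $Y\in K_0$ let $\Gamma(Y)$ be the event that some coordinate of $Y$ is less than $-2$ in the symmetric case, and the event $\{|Y|>2\}$ in the positive case. Then*
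$$E[|Y|\wedge1]\le64\,\mathbb P(\Gamma(Y)).\tag{5.2}$$

*Proof.* Let $Y=\sum_jc_jG_j$ be a finite sum and put $\sigma:=\sum_j|c_j|^{p_j}$. Since $x\wedge1\le x^{p_j}$ for $x\ge0$, we have
$$E\Big[\Big|\sum_jc_jV_j\Big|\wedge1\Big]\le\frac{\sigma}{16}.\tag{5.3}$$
Together with (5.1) this gives $E[|Y|\wedge1]\le3\sigma$.

Suppose first that $\sigma\le1/4$. The events
$$A_j:=\Big\{|c_j|\tau_j>4,\ \sum_{i\ne j}|c_i|\tau_i<1\Big\}$$
are disjoint. By independence and (5.1),
$$\mathbb P(A_j)\ge(|c_j|/4)^{p_j}(1-2\sigma)\ge|c_j|^{p_j}/4.$$
In the positive case let $A_j':=A_j$. In the symmetric case let $A_j'$ be the part of $A_j$ on which $c_j\varepsilon_jN_j$ has a coordinate equal to $-|c_j|$. As $\varepsilon_j$ is independent of $(1_{A_j},N_j)$, we have $\mathbb P(A_j')\ge\mathbb P(A_j)/2$.

On $A_j'\cap\{|\sum_ic_iV_i|<1\}$ we have $|Y-c_j\xi_jN_j|<2$, so $\Gamma(Y)$ occurs. By (5.3),
$$\mathbb P(\Gamma(Y))\ge\frac\sigma8-\frac\sigma{16}=\frac\sigma{16},$$
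and (5.2) follows.

If $\sigma>1/4$, choose $t\in(0,1)$ with $\sum_j|tc_j|^{p_j}=1/4$. Then $\mathbb P(\Gamma(Y))\ge\mathbb P(\Gamma(tY))\ge1/64$, which again gives (5.2). $\square$

*Proof of theorem 2.6.* We use the symmetric case and let $C$ be the closure of $K_0-L^0_{d,+}$. This is a closed convex cone containing $K$ and $-L^0_{d,+}$. Suppose that $Y_n-R_n\to F\ge0$ with $Y_n\in K_0$ and $R_n\ge0$. Then
$$\Gamma(Y_n)\subset\{|Y_n-R_n-F|>2\},$$
so $Y_n\to0$ by (5.2). Hence $F=-\lim_nR_n\le0$, and $F=0$.

Given $Z_1,\dots,Z_{d-1}$, the Gram–Schmidt procedure yields a measurable $N$ with $|N|=1$ and $Z_j\cdot N=0$ for all $j$. Put $U:=Z_i/(1+\sum_jZ_j\cdot Z_j)$, and let $Y=U+MN\in K$ be given by lemma 5.1. Then every $Z_j\cdot Y=Z_j\cdot U$ is bounded. Moreover, $Z_i\cdot Y\ge0$, with strict inequality on $\{Z_i\ne0\}$. $\square$

*Proof of theorem 2.8.* We use the positive case with $d=1$. If $Y_n\in K_0$ converge to $Y$ with $|Y|\le1$, then $\mathbb P(|Y_n|>2)\to0$, and (5.2) gives $Y=0$. Thus $K\cap L^\infty=\{0\}$. Now apply lemma 5.1 with $U=0$ and $N=s$. $\square$

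## 6 Proof of theorem 2.9

With only one density, we have to keep that density away from zero. For this we combine an exhaustion argument in the spirit of Nikishin [16] with the sign-flipping argument of Bang [1], which Nazarov [15] used for the coefficient problem.

The assertion only concerns the measure $Z\,d\mathbb P$. Passing to an equivalent probability, we may assume that $X$ and $\Theta(|X|)$ lie in $L^2$. For an event $D$ let
$$\mathcal V_D:=\{Z\in L^2\mid Z1_D=0,\ E[ZY]=0\text{ for all }Y\in K\text{ with }Y1_{D^c}\in L^2\},$$
and let $T_D$ be the orthogonal projection of $L^2$ onto $\mathcal V_D$. These spaces decrease as $D$ increases. We write $\mathcal V:=\mathcal V_\emptyset$ and $T:=T_\emptyset$.

*step 1:* Call $Z\in\mathcal V$ *localized with constant $\lambda$* if for every event $B$ there is $Z^B\in\mathcal V$ with $Z^B=Z$ on $B$ and $\|Z^B\|_2^2\le\lambda\mathbb P(B)$. We construct such elements.

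Fix $g\in L^2$ and $\lambda>0$, and let
$$f(D):=\|T_Dg\|_2^2=\inf_{Y\in K}E[(g-Y)^21_{D^c}].$$
Write $D\preceq D'$ if $D\subset D'$ and $f(D')+\lambda\mathbb P(D')\le f(D)+\lambda\mathbb P(D)$. Starting from $D_0=\emptyset$, choose $D_{n+1}\succeq D_n$ with probability within $2^{-n}$ of the supremum over all such sets. Since $f$ is decreasing, $D:=\bigcup_nD_n$ satisfies $D\succeq D_n$ for all $n$. Hence $D'\succeq D$ implies $\mathbb P(D')=\mathbb P(D)$. Therefore
$$\lambda\mathbb P(D)\le\|g\|_2^2\quad\text{and}\quad f(D)-f(D\cup B)\le\lambda\mathbb P(B)\ \text{ for all }B.$$
By Pythagoras' theorem, $Z:=T_Dg$ is localized, with $Z^B:=T_Dg-T_{D\cup B}g$.

Let $A$ be the essential union of the supports of all localized elements. If $g$ vanishes on $A$, then $f(D)=E[g\,T_Dg]=0$ for every $\lambda$. Letting $\lambda\to\infty$ and using that $K$ is closed, we get $g\in K$. So $K$ contains every random variable which vanishes on $A$. In particular $\mathbb P(A)>0$, and after conditioning on $A$ we may assume that $A=\Omega$.

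Thus $\Omega$ has a countable partition such that on each piece $|Z|\ge\epsilon$ for some $\epsilon>0$ and some localized $Z$, with constant $\lambda$ say. On that piece put $\kappa:=\epsilon^2/(4\lambda)$. Then $0<\kappa\le1$.

Let $h\in L^2$ be strictly positive and let $s$ be $\{-1,1\}$-valued. Every non-null event contains a non-null event $B$ such that
$$\|T(sh1_B)\|_2^2\ge E[\kappa h^21_B].\tag{6.1}$$
Indeed, choose $B$ inside one piece so that, on $B$, $sZ$ has constant sign and $\alpha\le h\le2\alpha$ for some $\alpha>0$. Then
$$\alpha\epsilon\,\mathbb P(B)\le|E[sh1_BZ^B]|\le\|T(sh1_B)\|_2\sqrt{\lambda\mathbb P(B)},$$
which gives (6.1).

*step 2:* For every $Z_0\in\mathcal V$ there are $Z_\delta\in\mathcal V$, $\delta>0$, such that
$$|Z_\delta|\ge\frac\kappa2(|Z_0|+\delta)\quad\text{and}\quad\|Z_\delta-Z_0\|_2\to0\ \text{ as }\delta\to0.\tag{6.2}$$
To see this, put $h:=|Z_0|+\delta$. Equip the $\{-1,1\}$-valued random variables with the complete metric $\rho(s,s'):=E[\kappa h^21_{\{s\ne s'\}}]$. The function $J(s):=\|T(sh)\|_2^2$ is continuous and bounded by $\|h\|_2^2$.

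Choose $s_0$ with $s_0|Z_0|=Z_0$. Since $s_0h=Z_0+\delta s_0$, we have $J(s_0)\ge\|h\|_2^2-\delta^2$. Let $s$ be given by Ekeland's theorem and put $Z_\delta:=T(sh)$. Changing the sign of $s$ on an event $B$ which satisfies (6.1) gives
$$4E[sZ_\delta h1_B]\ge4\|T(sh1_B)\|_2^2-E[\kappa h^21_B]\ge3E[\kappa h^21_B].$$
Hence $\{sZ_\delta<\kappa h/2\}$ is a null set.

Moreover, $E[\kappa Z_0^21_{\{s\ne s_0\}}]\le\delta^2$. By dominated convergence $sh\to Z_0$ in $L^2$ as $\delta\to0$, and (6.2) follows.

*step 3:* Let $\Omega_n:=\{\kappa\ge1/n\}$. Let $\mathcal N_n$ be the space of $Z\in L^\infty$ which vanish off $\Omega_n$ and annihilate all $Y\in K$ with $Y1_{\Omega_n}\in L^1$. These spaces increase and are contained in $\mathcal V$.

Suppose that $g\in\mathcal V$ is orthogonal to all of them. By the Hahn–Banach theorem, $g$ can be approximated in $L^1(\Omega_n)$ by restrictions of elements of $K$, for every $n$. So $g\in K$, and hence $g=0$. Thus $\bigcup_n\mathcal N_n$ is dense in $\mathcal V$.

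*step 4:* The set $\mathcal G:=\{Z\in\mathcal V\mid Z\ne0\text{ a.s.}\}$ is a $G_\delta$-set in $\mathcal V$, and it is dense by (6.2). Let $\mathcal B_k$ be the set of $Z\in\mathcal G$ for which some $Y\in K$ satisfies
$$E[|Z|\Theta(|Y|)]\le k\quad\text{and}\quad E[(ZY)\wedge k]\ge1/k.\tag{6.3}$$

The set $\mathcal B_k$ is closed in $\mathcal G$. Indeed, let $Z^n\in\mathcal B_k$ converge to $Z\in\mathcal G$ in $L^2$ and, without loss of generality, a.s. Let $Y_n$ satisfy (6.3) for $Z^n$. Then $E[|Z^nY_n|]$ is bounded and $\inf_n|Z^n|>0$. As in step 2 of the proof of proposition 4.1, convex combinations $\bar Y_n$ converge a.s. to some $Y\in K$ with $E[(ZY)\wedge k]\ge1/k$. By convexity,
$$E\Big[\inf_{l\ge n}|Z^l|\,\Theta(|\bar Y_n|)\Big]\le k,$$
and Fatou's lemma gives the first inequality in (6.3).

The set $\mathcal B_k$ also has empty interior. Let $Z_0\in\mathcal N_n$, and let $Y\in K$ satisfy $E[|Z_\delta|\Theta(|Y|)]\le k$. By (6.2) we have $Y1_{\Omega_n}\in L^1$ and $|Z_0|\le2n|Z_\delta|$. Hence $E[Z_0Y]=0$. As $\Theta(t)/t$ is non-decreasing, splitting at $|Y|=t$ gives, for all large $t$,
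$$E[Z_\delta Y]=E[(Z_\delta-Z_0)Y]\le t\|Z_\delta-Z_0\|_1+(1+2n)\frac{kt}{\Theta(t)}.$$
The right hand side is less than $1/k$ if we choose first $t$ large and then $\delta$ small. So $Z_\delta\in\mathcal G\setminus\mathcal B_k$ for all small $\delta$, and the claim follows from step 3.

By Baire's theorem, $\mathcal G\setminus\bigcup_k\mathcal B_k$ is dense in $\mathcal V$. Every $Z$ in this set satisfies $E[ZY]\le0$ for all $Y\in K$ with $E[|Z|\Theta(|Y|)]<\infty$. Replacing $Y$ by $-Y$ gives equality. Since $X$ does not belong to the closed subspace $K\cap L^2$ of $L^2$, it is not orthogonal to $\mathcal V$. We can therefore choose such a $Z$ with $E[ZX]\ne0$, and a multiple of $Z$ has the required properties. $\square$
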